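# Minimax Entropy Estimation for Nonparametric Forests with an Unknown Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate for estimating the Shannon entropy, or the total mutual information, of a density on $[0,1]^d$ that is Markov to an unknown forest. The vertex and edge densities are assumed to be bounded away from zero and infinity and Hölder smooth of known order $\beta\ge1$. With $n$ observations and $\alpha=\min\{1,(\log d)/n\}$, the optimal expected error per variable has order $n^{-1/2}+\alpha/\log(e/\alpha)$. Under a growth condition on the forest, which covers Markov chains in unknown order, it has order $(nd)^{-1/2}+n^{-2\beta/(2\beta+1)}+\alpha^2$. Both rates are sharp up to constants for all $n$ and $d$. By comparison, concentration with a union bound gives $\sqrt\alpha$, and for large $d$ every method of selecting a forest misses information of order $\alpha$ per variable in the worst case. Our estimators do better by measuring the information in edges that are too weak to be located.

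## 1 Introduction

We study the entropy of a high dimensional random vector $X\in[0,1]^d$ whose density $p$ is Markov to a forest $F$. Write $p_v$ and $p_{uv}$ for the marginal densities, and $I_{uv}$ for the mutual information of $X_u$ and $X_v$. Then

$$H(p)=-\int p\log p=\sum_{v}H(p_v)-\sum_{e\in F}I_e. \tag{1.1}$$

The last sum is the total dependence in the distribution, and is the optimal value of the Chow–Liu problem [8]. We want to estimate (1.1) when $F$ is unknown.

Liu, Lafferty and Wasserman [18] proved an exponential inequality for an estimator of a single mutual information. Their purpose was to control all pairs by a union bound, and so to analyze forest density estimation [19] with $d$ exponential in $n$. Under their assumptions, this estimates $H(p)/d$ with error $\sqrt{(\log d)/n}$. We ask how much of this cost is necessary. With $\alpha=\min\{1,(\log d)/n\}$, and for the smooth, bounded class $\mathcal P$ of Section 2, the answer is

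$$\inf_{\widehat H}\sup_{p\in\mathcal P}\frac1d\,\mathbb E|\widehat H-H(p)|\asymp\frac1{\sqrt n}+\frac{\alpha}{\log(e/\alpha)}. \tag{1.2}$$

For forests of moderate growth we also find the exact rate, in which the cost of dimension falls to $\alpha^2$.

Much is known about functionals of one fixed-dimensional density, including optimal rates [3, 13], efficient estimators [1, 16] and concentration [21]. Nonparametric tree learning is studied further in [12, 20]. On a fixed finite alphabet, the Chow–Liu tree misses information of order about $\alpha$ per variable [2, 10]. Bravo-Hermsdorff et al. [5] estimate the entropy of a discrete tree model under privacy constraints, using the fact that the weight of a spanning tree is easier to compute than the tree. We know of no published minimax rate for (1.1) with an unknown graph and growing $d$.

Several of our tools have precedents. Sums of unbiased squares can measure signals that cannot be located [7, 9], and oscillating statistics can count them [15]. Majority polynomials are a standard means of error reduction [6], and moment matching is a standard source of lower bounds [17]. The difficulty in a forest is that one weak edge makes many other pairs dependent, and these pairs must not be counted. We remove them by importance weights that cut the edges already found.

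Section 2 gives the estimators and the theorems, and Section 3 proves them. Section 4 draws consequences for forest density estimation, and Section 5 concludes.

## 2 Estimator and Main Results

For $u\ne v$ define

$$g_{uv}=\frac{p_{uv}}{p_up_v}-1,\qquad \chi_{uv}^2=\int g_{uv}^2\,p_up_v .$$

For a forest $F'$, let $p_{F'}=\prod_vp_v\prod_{e\in F'}(1+g_e)$. The Hölder norm of order $\beta$ is the maximum of the sup norms of the derivatives of order less than $\beta$ and the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of those of order $\lceil\beta\rceil-1$.

**Assumption 2.1 (Density assumption).** We have $p=p_F$ for some forest $F$. Every $p_v$, and every $p_e$ with $e\in F$, has Hölder norm of order $\beta$ at most $L$ and takes values in $[\kappa_1,\kappa_2]$. The constants $\beta\ge1$, $L>1$ and $0<\kappa_1<1<\kappa_2$ are known.

Call this class $\mathcal P$, and put $\rho=1-\kappa_1/\kappa_2^2$. Distances are measured in $F$, and are infinite between different trees. Let $\gamma(t)$ be the largest number of vertices in a ball of radius $t$.

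**Assumption 2.2 (Growth assumption).** We have $\sum_{t\ge0}\gamma(t)\rho^t\le M$, where $M\ge2/(1-\rho)^2$ is fixed.

Let $\mathcal P_M$ be the class satisfying both assumptions. It allows every union of paths. For large $M$ it allows every forest of maximum degree $\Delta$, provided $(\Delta-1)\rho<1$.

Constants $c,C$ depend only on $\beta,L,\kappa_1,\kappa_2$, and on $M$ where Assumption 2.2 is used. Put

$$\epsilon_0=n^{-\beta/(2\beta+2)}\le n^{-1/4},\qquad \sigma=n^{-2\beta/(2\beta+1)},\qquad \tau=\epsilon_0^2+\frac{\log d}{n}.$$

If $\tau$ exceeds a small constant $\tau_0$, both of our rates have constant order and we return $0$. So assume $\tau\le\tau_0$, where $\tau_0$ is chosen after all other constants. We split the data into a fixed number of independent samples. Since this affects only constants, we let each have size $n$.

Let $\Pi_k$ be the orthogonal projection onto piecewise polynomials of degree less than $\lceil\beta\rceil$ on $k$ equal intervals. On the square we use its tensor product. The univariate kernel is bounded by $Ck$ and vanishes unless its arguments share an interval. Also $\|f-\Pi_kf\|_\infty\le Ck^{-\beta}$ whenever $f$ has bounded Hölder norm in each variable separately.

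For a univariate or bivariate marginal $q$, we project the empirical measure in three ways:

- $\widehat q$ uses $k_0=\lceil n^{1/(2\beta+2)}\rceil$ intervals and is clipped to $[1/\bar\kappa,\bar\kappa]$, where $\bar\kappa=2(\kappa_2/\kappa_1)^3$;
- $\widetilde q$ uses $k=\lceil n^{1/(2\beta+1)}\rceil$ intervals and is not clipped;
- $\check q$ is $\widetilde q$ clipped to $[1/\bar\kappa,\bar\kappa]$.

We write $\Pi=\Pi_k$ for the finer projection.

**Step 1: the strong edges.** Let $\widehat g_{uv}$ and $\widehat\chi_{uv}$ be the plug-in estimates based on $\widehat p_{uv},\widehat p_u,\widehat p_v$. Visit the pairs with $\widehat\chi_{uv}\ge C_1\sqrt\tau$ in decreasing order, and keep each one that creates no cycle. Call the result $\widehat F$. A *cross pair* consists of two vertices in different components of $\widehat F$.

**Step 2: their entropy.** Let $h(x)=-x\log x$. From fresh, independent $\widehat q,\widetilde q_1,\widetilde q_2,\widetilde q_3$, form the Taylor estimator (compare [3])

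$$\widehat H(q)=\sum_{j=0}^3\int\frac{h^{(j)}(\widehat q)}{j!}\prod_{i=1}^j(\widetilde q_i-\widehat q).$$

Set $\widehat H_0=\sum_{e\in\widehat F}\widehat H(p_e)-\sum_v(\deg_{\widehat F}v-1)\widehat H(p_v)$.

It remains to estimate $S=\sum_{e\in F\setminus\widehat F}I_e$. We use a different estimator for each class.

**Step 3A: arbitrary forests.** If $\log d\le\sqrt n$, put $\widehat S_A=0$. Otherwise let $\eta=\tau^{1/4}$ and $\lambda=\log(1/\tau)$. Let $J$ be the smallest odd integer above $\sqrt n+40(\log d)/\lambda$. Put $m=\lfloor n/(2J)\rfloor$ and $\theta=A_1/m$, for a large constant $A_1$.

Recompute $\widehat g_{uv}$ on fresh data and clip it to $[-C_2\eta,C_2\eta]$, obtaining $\bar g_{uv}$. Let $\widehat I_{uv}$ be $\widehat H(p_u)+\widehat H(p_v)-\widehat H(p_{uv})$, clipped to $[0,1]$. Root each component of $\widehat F$, and write $u^-$ for the parent of $u$. For cross pairs define

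$$Y_{uv}=\widehat I_{uv}\mathbf 1\{\|\bar g_{uv}\|_2^2\ge\theta\},\qquad w_{uv}=Y_{uv}-Y_{u^-v}-Y_{uv^-}+Y_{u^-v^-},\qquad f_{uv}=\frac{\bar g_{uv}}{\|\bar g_{uv}\|_2\vee\sqrt\theta}.$$

Terms involving a missing parent are zero.

Let $g^\circ_e$ be the Step 1 estimate $\widehat g_e$, averaged over the cells of a grid with $\lceil1/\eta\rceil$ intervals per axis. Put $W_u(X)=1/(1+g^\circ_{uu^-}(X_u,X_{u^-}))$, with $W_u=1$ at roots. For two observations $X^1,X^2$ let

$$\zeta_{uv}=\frac12\sum_{i,j=1}^2(-1)^{i+j}\,W_u(X^i)W_v(X^j)f_{uv}(X_u^i,X_v^j).$$

Divide a fresh sample into $J$ batches of $m$ pairs of observations. Let $T^i_{uv}$ be $m^{-1/2}$ times the sum of $\zeta_{uv}$ over batch $i$. Fix a smooth odd $\varphi:\mathbb R\to[-1,1]$ that vanishes on $[-A_0,A_0]$ and equals $1$ on $[A_0+1,\infty)$, for a large constant $A_0$. Finally, set

$$\operatorname{Maj}(b)=\sum_{\substack{Q\subseteq\{1,\dots,J\}\\|Q|>J/2}}\ \prod_{i\in Q}b_i\prod_{i\notin Q}(1-b_i),\qquad \Phi_{uv}=\operatorname{Maj}\big(\varphi(T^1_{uv}),\dots,\varphi(T^J_{uv})\big),$$

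$$\widehat S_A=\sum_{\text{cross pairs}}w_{uv}\Phi_{uv}. \tag{2.1}$$

The factor $\Phi_{uv}$ acts as a test that may take negative values. Its false positives cancel in the sum.

**Step 3B: moderate growth.** From fresh data put $\check q_{ab}=\check p_a\otimes\check p_b$ and $\check W_a=\prod_{u}\check p_a\check p_u/\check p_{au}$, where $u$ runs over the neighbors of $a$ in $\widehat F$. For two observations let

$$Z_a(x)=\check W_a(X^1)\Pi(x,X_a^1)-\check W_a(X^2)\Pi(x,X_a^2).$$

For $i=1,\dots,5$, let $\widehat G^i_{ab}$ be the average of $\frac12Z_a\otimes Z_b$ over disjoint pairs of observations in the $i$th of five further samples. Set

$$\widehat S_B=\sum_{\text{cross pairs}}\ \sum_{j=2}^5\frac{(-1)^j}{j(j-1)}\int\check q_{ab}^{\,1-j}\prod_{i=1}^j\widehat G^i_{ab}. \tag{2.2}$$

The final estimator is $\widehat H_0-\widehat S_A$ or $\widehat H_0-\widehat S_B$, clipped to an interval $[-Cd,0]$ that contains every possible $H(p)$. Write $R_{n,d}(\cdot)$ for the normalized minimax risk in (1.2).

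**Theorem 2.1 (Arbitrary forests).** *Under Assumption 2.1, for all $n\ge1$ and $d\ge2$,*

$$R_{n,d}(\mathcal P)\asymp n^{-1/2}+\frac{\alpha}{\log(e/\alpha)}.$$

**Theorem 2.2 (Moderate growth).** *Under Assumptions 2.1 and 2.2, for all $n\ge1$ and $d\ge2$,*

$$R_{n,d}(\mathcal P_M)\asymp(nd)^{-1/2}+n^{-2\beta/(2\beta+1)}+\alpha^2.$$

**Corollary 2.1.** *On each class, the total information $\sum_{e\in F}I_e$ has the same minimax rate as $H(p)$.*

*Proof.* Lemma 3.4, applied to the empty forest, estimates $\sum_vH(p_v)$ within the stated rates. In each lower bound of Section 3.4, this sum is the same under both hypotheses. □

**Remark 2.1.** The error per variable is $O(n^{-1/2})$ exactly when $\log d=O(\sqrt n\log n)$ on $\mathcal P$, and exactly when $\log d=O(n^{3/4})$ on $\mathcal P_M$. The union bound gives this accuracy only for bounded $d$.

## 3 Theoretical Analysis

We will see that $\widehat F\subseteq F$ with probability at least $1-1/(nd)$. Because of the final clipping, the exceptional event adds only $C/(nd)$ to the normalized risk. When $\widehat F\subseteq F$,

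$$|\widehat H-H(p)|\le\underbrace{|\widehat H_0-H(p_{\widehat F})|}_{\text{selected forest}}+\underbrace{|\widehat S-S|}_{\text{weak edges}}.$$

Section 3.1 bounds the first term, and Sections 3.2 and 3.3 bound the second. Section 3.4 proves the lower bounds.

### 3.1 Analyzing the Selected Forest

Write $p_U$ for the marginal density on a set $U$ of vertices.

**Lemma 3.1.** *Let $p\in\mathcal P$ and $u\neq v$, and put $t=\operatorname{dist}(u,v)$.*

*(a) We have $1-\rho\le1+g_{uv}\le\kappa_2/\kappa_1^2$. Both $g_{uv}$ and $p_{uv}$ have Hölder norm at most $C$ in each variable. Also $\|g_{uv}\|_\infty\le C\chi_{uv}^{1/2}$ and $I_{uv}\le\chi_{uv}^2$.*

*(b) The kernel $g_{uv}$ has sup norm at most $C\rho^t$ and operator norm at most $\rho^t$ from $L^2(p_v)$ to $L^2(p_u)$. If the path from $u$ to $v$ contains a path from $u'$ to $v'$ of length $t'\ge1$, then $\chi_{uv}\le\rho^{t-t'}\chi_{u'v'}$. If it contains distinct edges $e,e'$, then $\chi_{uv}\le\rho^{t-2}\chi_e\chi_{e'}$.*

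*(c) If $U$ has bounded size, then $p_U\le C$. If moreover $F'\subseteq F$ and $\chi_e\le\epsilon^2$ on $F\setminus F'$, the marginals of $p$ and $p_{F'}$ on $U$ differ by at most $C\epsilon$.*

*(d) If $U,U'$ are disjoint connected sets with closest vertices $u^*,v^*$, then*

$$p_{U\cup U'}-p_Up_{U'}=p_Up_{U'}\,g_{u^*v^*}. \tag{3.1}$$

*If $U,U'$ are disjoint sets of bounded size and $U$ is connected, then $|p_{U\cup U'}-p_Up_{U'}|\le C\rho^{\operatorname{dist}(U,U')}$.*

*Proof.* Between different trees $g_{uv}=0$. Otherwise $g_{uv}$ is the composition, with respect to the vertex marginals, of the kernels $g_e$ along the path. In particular, $g_{uv}(\cdot,y)$ is an average of sections of the first kernel. This gives the bounds and the smoothness in (a).

Since $\beta\ge1$, the function $g_{uv}$ is Lipschitz. Hence $|g_{uv}|\ge\|g_{uv}\|_\infty/2$ on a square of side $c\|g_{uv}\|_\infty$, and $\chi_{uv}^2\ge c\|g_{uv}\|_\infty^4$. The bound on $I_{uv}$ follows from $\log(1+x)\le x$.

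Write $1+g_e=(1-\rho)+\rho r_e$. The kernel $r_e$ is bounded, nonnegative and doubly stochastic with respect to the marginals. Thus $g_e$ annihilates constants and contracts centered functions by $\rho$, in both $L^2$ and $L^\infty$. Since $\chi$ is the Hilbert–Schmidt norm, (b) follows.

For (c), add to $U$ the branch points of the subforest that it spans. There are fewer than $|U|$ of them. The marginal on the enlarged set is a product of vertex densities and of one factor $1+g_{xy}$ for each connecting segment, so it is bounded. Passing to $p_{F'}$ replaces by $1$ each factor whose segment meets $F\setminus F'$. By (a) and (b), such a factor is $1+O(\epsilon)$.

Equation (3.1) is the Markov property. For the last claim we use a percolation representation, as in [11]. Expanding $(1-\rho)+\rho r_e$ writes $p$ as an average of forest densities $p^\omega$, in which each edge is independently open with probability $\rho$. They have the vertex marginals of $p$, and their marginals on sets of bounded size are bounded as in (c).

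Let $\mathcal C$ be the event that an open path joins $U$ to $U'$. Then $\mathbb P(\mathcal C)\le C\rho^{\operatorname{dist}(U,U')}$, and off $\mathcal C$ we have $p^\omega_{U\cup U'}=p^\omega_Up^\omega_{U'}$. The factor $p^\omega_U$ depends only on the edges inside $U$, while $p^\omega_{U'}\mathbf 1_{\mathcal C^c}$ depends only on the others. Averaging gives $p_{U\cup U'}=p_Up_{U'}+O(\mathbb P(\mathcal C))$. □

**Lemma 3.2.** *For each pair and each $t>0$, with probability at least $1-3e^{-t}$,*

$$\|\widehat g_{uv}-g_{uv}\|_2+|\widehat\chi_{uv}-\chi_{uv}|\le C\big(\epsilon_0+\sqrt{t/n}\big).$$

*Proof.* It suffices to bound $\|\widehat q-q\|_2$ for $q=p_{uv},p_u,p_v$. Let $q_n$ be the estimate before clipping, so that $(\widehat q-q)^2\le(\widehat q-q)(q_n-q)$. If $\|\widehat q-q\|_2>\epsilon$, rescaling $\widehat q-q$ gives a function $f$ with $\|f\|_2\le\epsilon$, $\|f\|_\infty\le\bar\kappa$ and

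$$\epsilon^2<\int f(q_n-q)\le(\mathbb P_n-\mathbb P)\Pi_{k_0}f+C\epsilon\epsilon_0 .$$

The supremum of the empirical term over all such $f$ has mean at most $C\epsilon k_0/\sqrt n\le C\epsilon\epsilon_0$.

Bousquet's inequality [4] says that, for functions bounded by $b$ with variance at most $v$, the supremum is at most twice its mean plus $C(\sqrt{vt/n}+bt/n)$, with probability at least $1-e^{-t}$. Here $b\le C$ and $v\le C\epsilon^2$. This contradicts the display when $\epsilon$ is a large multiple of $\epsilon_0+\sqrt{t/n}$. □

Let $\mathcal E$ be the event that the errors in Lemma 3.2 are at most $C_0\sqrt\tau$ for all pairs in Step 1. For large $C_0$ we have $\mathbb P(\mathcal E)\ge1-1/(nd)$.

**Lemma 3.3.** *If $C_1$ is large, then on $\mathcal E$ we have $\widehat F\subseteq F$, and $\chi_e^2\le C\tau$ for every $e\in F\setminus\widehat F$.*

*Proof.* Suppose a non-edge $uv$ is visited. Then $\chi_{uv}\ge(C_1-C_0)\sqrt\tau>0$, so $u$ and $v$ are joined by a path of length at least two. Each edge $e$ of that path has

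$$\widehat\chi_e\ge\chi_{uv}/\rho-C_0\sqrt\tau>\chi_{uv}+C_0\sqrt\tau\ge\widehat\chi_{uv}.$$

All these edges were visited earlier, so $u$ and $v$ are already connected and $uv$ is rejected. Only edges of $F$ are kept, and therefore every visited edge of $F$ is kept. □

Through Section 3.3 we condition on a Step 1 sample in $\mathcal E$. We call the edges of $F\setminus\widehat F$ *weak*. Each weak edge is a cross pair, and two components of $\widehat F$ are joined by at most one weak edge. By Lemma 3.1, every cross pair satisfies

$$\chi_{uv}\le C\sqrt\tau\,\rho^{\operatorname{dist}(u,v)},\qquad\|g_{uv}\|_\infty\le C_2\tau^{1/4}. \tag{3.2}$$

This fixes $C_2$.

**Lemma 3.4.** *The estimator $\widehat H(q)$ has bias at most $C\sigma$ and variance at most $C/n$. Moreover, $\mathbb E|\widehat H_0-H(p_{\widehat F})|$ is at most $Cd/\sqrt n$ on $\mathcal P$, and at most $C(d\sigma+\sqrt{d/n})$ on $\mathcal P_M$.*

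*Proof.* Given $\widehat q$, the mean of $\widehat H(q)$ is $\int h(\Pi q)+O(\int|\Pi q-\widehat q|^4)$. By Rosenthal's inequality, the remainder has root mean square $O(\epsilon_0^4)=O(\sigma)$. By orthogonality,

$$\int h(\Pi q)-H(q)=-\int\big(h'(q)-\Pi h'(q)\big)(q-\Pi q)+O(k^{-2\beta})=O(\sigma). \tag{3.3}$$

The fluctuation given $\widehat q$ is a sum of terms $\int f\prod_i(\widetilde q_i-\Pi q)$, with $f$ bounded and $r\ge1$ independent factors. Each factor has covariance function at most $Ck^2/n$ within a cell and at most $C/n$ elsewhere, with $k$ in place of $k^2$ in the univariate case. So the term has second moment at most $Ck^{2r-2}/n^r\le C/n$.

The coefficients in $\widehat H_0$ have absolute sum at most $4d$, which gives the bound on $\mathcal P$.

On $\mathcal P_M$ the degrees are bounded. Maximal correlation is unchanged by taking independent copies [22]. By the Markov property and Lemma 3.1(b), two summands of $\widehat H_0$ whose vertex sets are at distance $t$ therefore have covariance at most $C\rho^t/n$. Assumption 2.2 gives a total variance of at most $Cd/n$. □

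### 3.2 Analyzing the Weak Edges of an Arbitrary Forest

If $\log d\le\sqrt n$, then $S\le Cd\tau\le Cd/\sqrt n$ and we are done. Otherwise

$$\tau\asymp\alpha,\qquad m\le\lambda/\tau,\qquad \theta\asymp J/n\asymp n^{-1/2}+\alpha/\log(e/\alpha).$$

We must show that $\mathbb E|\widehat S_A-S|\le Cd\theta$.

Let $D$ be the least integer with $\rho^D\le\sqrt\tau$, so that $D\le C\log n$. Call a cross pair $uv$ *active* if, for some weak edge $ab$, the vertices $u$ and $v$ are ancestors of $a$ and $b$ at distances less than $D$. A vertex counts as its own ancestor. The edge $ab$ is then unique, and there are at most $dD^2$ active pairs. Other cross pairs are *inactive*.

The next two lemmas are conditional on the functions $f_{uv}$, which satisfy $\|f_{uv}\|_2\le1$ and $\|f_{uv}\|_\infty\le C_2\eta\sqrt m$. Their constants do not depend on $A_1\ge1$.

**Lemma 3.5.** *(a) We have $\mathbb E\zeta_{uv}^2\le C$ and $\mathbb E|\zeta_{uv}|^3\le C\eta\sqrt m$.*

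*(b) For active pairs, $\mathbb E\zeta_{uv}=\int f_{uv}g_{uv}p_up_v+O(\eta^3)$. For inactive pairs, $\mathbb E\zeta_{uv}=O(\eta^3)$.*

*(c) Any two distinct cross pairs satisfy $|\operatorname{Cov}(\zeta_{uv},\zeta_{u'v'})|\le C\eta$.*

*Proof.* The Cauchy–Schwarz inequality on each grid cell and the Lipschitz property give $\|g_e^\circ-g_e\|_\infty\le C(\sqrt\tau/\eta+\eta)\le C\eta$. Thus $W_u$ is bounded and lies within $C\eta$ of the exact weight $1/(1+g_{uu^-})$. Part (a) follows.

For (b), let $U=\{u,u^-\}$ and $U'=\{v,v^-\}$, omitting missing parents. By (3.1),

$$\mathbb E\zeta_{uv}=\int W_uW_vf_{uv}\,g_{u^*v^*}\,p_Up_{U'} .$$

By (3.2), using exact weights changes this by $O(\eta\sqrt\tau)=O(\eta^3)$. The exact weight turns $p_U$ into $p_up_{u^-}$. If $u^*=u^-$, integrating over $x_{u^-}$ then gives zero, and the same holds for $v$. If $(u^*,v^*)=(u,v)$, as is the case for active pairs, the integral equals $\int f_{uv}g_{uv}p_up_v$.

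Consider an inactive pair in one tree of $F$ with $(u^*,v^*)=(u,v)$. If its path has exactly one weak edge, the path descends from both ends to that edge, so one descent has length at least $D$. Otherwise the path has two weak edges. In either case Lemma 3.1(b) gives $\chi_{uv}\le C\tau\le C\eta^3$. This proves (b).

For (c), the product of the means is $O(\tau)$. By Lemma 3.1(c) and the Cauchy–Schwarz inequality, replacing $p$ by $p_{\widehat F}$ and the weights by exact weights changes $\mathbb E\zeta_{uv}\zeta_{u'v'}$ by $O(\eta)$. We show that the expectation is then zero.

Among the vertices belonging to exactly one of the two pairs, take one of greatest depth, say $u$. Its subtree in $\widehat F$ does not contain $v$. Nor does it contain $u'$ or $v'$, since such a vertex would be deeper than $u$ and would belong to only one pair.

Condition on both observations outside this subtree. This fixes $\zeta_{u'v'}$, $W_v(X^j)$ and $X^j_v$. The conditional mean of $W_u(X^i)f_{uv}(X^i_u,y)$ is $\int f_{uv}(x,y)p_u(x)\,dx$ for both values of $i$. The signs in $\zeta_{uv}$ therefore cancel. □

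By (a) and Chebyshev's inequality, we can choose $A_0$ so that every batch statistic satisfies $\mathbb P(|T-\mathbb ET|>A_0-1)\le10^{-5}$.

**Lemma 3.6.** *Always $|\Phi_{uv}|\le3^J$. If $\mathbb ET^1_{uv}\ge2A_0$, then $\mathbb E(\Phi_{uv}-1)^2\le e^{-2J}$. If $uv$ is inactive, then $\mathbb E\Phi_{uv}^2\le e^{-2J}$, and $|\mathbb E\Phi_{uv}\Phi_{u'v'}|\le d^{-4}$ for every other cross pair $u'v'$.*

*Proof.* The first claim follows from $|b|+|1-b|\le3$ on $[-1,1]$.

Let $B=\varphi(T^1_{uv})$ and $B'=\varphi(T^1_{u'v'})$, and put $s=|\mathbb EB|+|\mathbb EBB'|$. Expand both majorities and use the independence of the batches. This gives at most $4^J$ products of $J$ expectations. Each expectation is at most $4$ in absolute value, and more than $J/2$ of them are at most $s$. Hence, if $s\le1$,

$$|\mathbb E\Phi_{uv}\Phi_{u'v'}|\le(256\,s)^{J/2}. \tag{3.4}$$

For an inactive pair, $|\mathbb ET^1_{uv}|\le C\sqrt m\,\eta^3\le C\sqrt\lambda\,\eta\le1$. So $\mathbb P(B\ne0)\le10^{-5}$, and (3.4) with equal pairs gives $\mathbb E\Phi^2_{uv}\le e^{-2J}$.

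If $\mathbb ET^1_{uv}\ge2A_0$, then $\mathbb P(B\ne1)\le10^{-5}$. Since $1-\operatorname{Maj}(b)=\operatorname{Maj}(1-b)$, the same expansion with $s=4\cdot10^{-5}$ gives $\mathbb E(\Phi_{uv}-1)^2\le e^{-2J}$.

For the last claim, let $(G,G')$ be Gaussian with the mean and covariance of $(T^1_{uv},T^1_{u'v'})$. Replace the $m$ summands by Gaussians one at a time, as in Lindeberg's method. Each replacement changes $\mathbb EB$ and $\mathbb EBB'$ by at most $Cm^{-3/2}(\mathbb E|\zeta_{uv}|^3+\mathbb E|\zeta_{u'v'}|^3)$, so the total change is $O(\eta)$.

Since $\varphi$ is odd, $|\mathbb E\varphi(G)|\le C|\mathbb EG|$. Gaussian interpolation gives $|\operatorname{Cov}(\varphi(G),\varphi(G'))|\le\|\varphi'\|_\infty^2|\operatorname{Cov}(G,G')|\le C\eta$. Thus $256s\le C\sqrt\lambda\,\eta\le\tau^{1/5}$, and (3.4) is at most $e^{-\lambda J/10}\le d^{-4}$. □

*Proof of the upper bound in Theorem 2.1.* Since $|w_{uv}|\le2$, the sum in (2.1) over inactive pairs has second moment at most $4(d^2e^{-2J}+1)$. This is $O(d^2\theta^2)$, because $J\ge\sqrt n$ and $d\ge e^{\sqrt n}$.

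Call a cross pair *bad* if $\|\bar g_{uv}-g_{uv}\|_2>c_0\sqrt\theta$, where $c_0\le1/2$ is a small constant. By (3.2), clipping does not increase the error. We have $\theta\ge2A_1J/n\ge2A_1\epsilon_0^2$. So for large $A_1$, Lemma 3.2 shows that each pair is bad with probability at most $3e^{-3J}$.

Let $uv$ be active with $w_{uv}\ne0$, and suppose none of the four pairs in $w_{uv}$ is bad. One of the four has $\|g\|_2\ge\sqrt\theta/2$. Its path contains the path from $u$ to $v$, so $\|g_{uv}\|_2\ge c\sqrt\theta$. For small $c_0$ it follows that

$$\int f_{uv}g_{uv}p_up_v\ge\frac{\kappa_1^2\|g_{uv}\|_2^2-\kappa_2^2c_0\sqrt\theta\,\|g_{uv}\|_2}{C\|g_{uv}\|_2}\ge c\sqrt\theta .$$

Hence $\mathbb ET^1_{uv}\ge c\sqrt{A_1}-1\ge2A_0$ for large $A_1$. Including the bad cases, every active pair satisfies

$$\mathbb E|w_{uv}(\Phi_{uv}-1)|\le2e^{-J}+C\,3^Je^{-3J}\le Ce^{-J}.$$

We may therefore replace $\Phi_{uv}$ by $1$ on all active pairs, at a cost of $CdD^2e^{-J}\le Cd\theta$.

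Fix a weak edge $ab$, and let $a_D,b_D$ be the ancestors of $a,b$ at distance $D$. The weights of its active pairs telescope to

$$Y_{ab}-Y_{a_Db}-Y_{ab_D}+Y_{a_Db_D}.$$

The last three pairs, where they exist, have $\|g\|_2\le C\tau<\sqrt\theta/2$. Their terms vanish unless they are bad.

Finally, $\mathbb E|\widehat I_{ab}-I_{ab}|\le C/\sqrt n$ by Lemma 3.4. If $ab$ is not bad and the indicator in $Y_{ab}$ is zero, then $I_{ab}\le\chi_{ab}^2\le C\theta$. So $\mathbb E|Y_{ab}-I_{ab}|\le C\theta$. Summing over the weak edges completes the proof. □

### 3.3 Analyzing the Weak Edges under Moderate Growth

We show that $\mathbb E|\widehat S_B-S|\le C(d\sigma+d\tau^2+\sqrt{d/n})$. Since $\tau^2\le2\sigma+2\alpha^2$, this gives the upper bound in Theorem 2.2.

Call the sample used for $\check W$ and $\check q$ the *pilot*. Let $G_{ab}$ be the mean of $\widehat G^i_{ab}$ given the pilot. Let $\phi_5$ be the fifth order Taylor polynomial at zero of $\phi(t)=(1+t)\log(1+t)-t$, and put $\Psi(G,q)=\int q\,\phi_5(G/q)$. Given the pilot, the mean of $\widehat S_B$ is $\sum\Psi(G_{ab},\check q_{ab})$.

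#### 3.3.1 Analyzing the Bias Term

Let $N_a$ consist of $a$ and its neighbors in $\widehat F$. These sets have bounded size. For a cross pair, let $a^*,b^*$ be the closest vertices of $N_a,N_b$. By (3.1),

$$G_{ab}=\Pi(K_a\otimes K_b)g_{a^*b^*},\qquad (K_af)(x_a)=\int\check W_a\,p_{N_a}\,f(x_{a^*})\,dx_{N_a\setminus a}.$$

The operator $K_a$ is positive, and has norm at most $C$ on $L^2$ and on $L^\infty$. Let $K_a^0$ and $G^0_{ab}$ be the versions with exact weights. By (3.2) and Lemma 3.1(b),

$$\|G_{ab}\|_2+\|G^0_{ab}\|_2\le C\sqrt\tau\rho^{\operatorname{dist}(a,b)},\qquad\|G_{ab}\|_\infty+\|G^0_{ab}\|_\infty\le C\rho^{\operatorname{dist}(a,b)}. \tag{3.5}$$

Although the weights contain bivariate estimates, the operator converges at the univariate rate.

**Lemma 3.7.** *For each fixed $f$, we have $\mathbb E\|(K_a-K_a^0)f\|_2^2\le C\sigma\|f\|_2^2$.*

*Proof.* We have $\check W_ap_{N_a}=p_a\prod_u(\check p_a/p_a)\,\check p_u\,(p_{au}/\check p_{au})$, so the integral defining $K_a$ factors over the neighbors $u$. Univariate estimates have pointwise mean squared error $O(\sigma)$. It therefore suffices to prove, for each $x$ and each fixed $f$, that

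$$\mathbb E\Big|\int\Big(\frac{p_{au}}{\check p_{au}}(x,y)-1\Big)f(y)\,dy\Big|^2\le C\sigma\|f\|_2^2 .$$

Put $\delta=\widetilde p_{au}-p_{au}$. The range of $p_{au}$ is bounded away from the clipping points, so $p_{au}/\check p_{au}-1=-\delta/p_{au}+O(\delta^2)$.

Let $f_1=f/p_{au}(x,\cdot)$. The linear term has bias $O(k^{-\beta}\|f\|_2)$. Its random part is an empirical mean of $\Pi(x,X_a)(\Pi f_1)(X_u)$, with variance $O(k\|f\|_2^2/n)$. For the remainder, Rosenthal's inequality gives $\mathbb E\delta(x,y)^4\le C(k^2/n+k^{-2\beta})^2\le C\sigma$, where the last step uses $\beta\ge1$. □

Write $K_a\otimes K_b-K_a^0\otimes K_b^0=(K_a-K^0_a)\otimes K_b+K_a^0\otimes(K_b-K_b^0)$, and apply the lemma to the sections of $g_{a^*b^*}$. This gives $\mathbb E\|G_{ab}-G^0_{ab}\|_2\le C\sqrt{\sigma\tau}\,\rho^{\operatorname{dist}(a,b)}$. With $q=p_a\otimes p_b$, and dropping subscripts,

$$|\Psi(G,\check q)-\Psi(G^0,q)|\le C(\|G\|_2+\|G^0\|_2)\|G-G^0\|_2+C\int(G^0)^2|\check q-q|.$$

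The expectation of the right side is at most $C\sqrt\sigma\,\tau\rho^{2\operatorname{dist}(a,b)}$. By Assumption 2.2, its sum over pairs is at most $Cd(\sigma+\tau^2)$.

Exact weights turn $p_{N_a}$ into the product of its marginals. Hence $G^0_{ab}=\Pi(qg_{ab})$ if the path from $a$ to $b$ begins and ends with weak edges, and $G^0_{ab}=0$ otherwise. If such a path has length at least two, Lemma 3.1(b) gives $|\Psi(G^0,q)|\le C\tau^2\rho^{2\operatorname{dist}(a,b)}$. These pairs contribute $O(d\tau^2)$ in total.

For a weak edge, the argument of (3.3) gives $\Psi(\Pi(qg),q)=\Psi(qg,q)+O(\sigma)$. Also $I_{ab}=\int q\,\phi(g)$, so by (3.2)

$$|\Psi(qg,q)-I_{ab}|\le C\|g\|_\infty^4\|g\|_2^2\le C\tau^2.$$

Thus the conditional mean of $\widehat S_B$ has expected distance at most $Cd(\sigma+\tau^2)$ from $S$.

#### 3.3.2 Analyzing the Variance Term

Condition on the pilot, and put $\xi^i_{ab}=\widehat G^i_{ab}-G_{ab}$. The centered estimator is a sum of boundedly many terms of the form

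$$V_r=\sum_{ab}\int s_{ab}\,\xi^{i_1}_{ab}\cdots\xi^{i_r}_{ab},\qquad s_{ab}=\text{const}\cdot\check q_{ab}^{\,1-j}G_{ab}^{\,j-r},$$

with distinct indices $i_1,\dots,i_r$, where $1\le r\le j$ and $2\le j\le5$.

*The case $r\ge2$.* For two cross pairs, let $\Gamma(z,z')$ be the covariance of $(Z_a\otimes Z_b)(z)$ and $(Z_{a'}\otimes Z_{b'})(z')$. The samples are independent, so

$$\mathbb EV_r^2\le Cn^{-r}\sum_{ab,\,a'b'}\iint|\Gamma|^r.$$

For each entry of the list $a,b,a',b'$, take its distance to the nearest other entry, and let $R$ be the largest of these four distances. We claim that $|\Gamma|\le C\rho^R\Omega$. Here $\Omega(z,z')$ is a product with one factor for each vertex shared by the two pairs. That factor is $k$ if the corresponding coordinates of $z$ and $z'$ share an interval, and $1$ otherwise.

The product of the means obeys the claim by (3.5). Next, the Lebesgue integral of $|Z_aZ_bZ_{a'}Z_{b'}|$ over the two observations is at most $C\Omega$. If $R\le2$, the claim follows from Lemma 3.1(c). If $R\ge3$ is attained at $a$, say, then $N_a$ is at distance at least $R-2$ from the other three neighborhoods. Since $\mathbb EZ_a=0$, the claim follows by applying Lemma 3.1(d) to both observations.

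Now $\iint\Omega^r\le Ck^{2r-2}$. If $R\le t$, joining entries at distance at most $t$ leaves at most two clusters. There are at most $C(d^2\gamma(t)^2+d\gamma(t)^3)\le Cd^2\gamma(t)^2$ such lists. Consequently

$$\mathbb EV_r^2\le C\frac{k^{2r-2}}{n^r}\,d^2\sum_t\gamma(t)^2\rho^{2t}\le C\frac{d^2k^2}{n^2}\le Cd^2\sigma^2.$$

*The case $r=1$.* By (3.5), the variable $\int s_{ab}\,Z_a\otimes Z_b$ is bounded by $C\rho^{\operatorname{dist}(a,b)}$. It depends only on vertices within distance one of the path from $a$ to $b$. Let $u,u'$ be closest vertices on two such paths. By (3.1), the covariance of the two variables is at most

$$C\rho^{\operatorname{dist}(a,u)+\operatorname{dist}(u,b)+\operatorname{dist}(u,u')+\operatorname{dist}(a',u')+\operatorname{dist}(u',b')}.$$

The sum over all six vertices is at most $CdM^5$. Hence $\mathbb EV_1^2\le Cd/n$, which completes the upper bound in Theorem 2.2. □

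### 3.4 Analyzing the Minimax Lower Bounds

We use Le Cam's method. Suppose two priors give entropies in intervals separated by $\Delta$, and the two laws of the data have total variation distance at most $1/2$. Then every estimator has worst-case expected error at least $c\Delta$.

Let $\psi(x)=\sqrt2\cos\pi x$. A *$t$-edge* has density $1+t\psi(x)\psi(y)$. For $0\le t\le t_0$, with $t_0$ a small constant, it satisfies Assumption 2.1. Its mutual information $\iota(t)$ obeys $\iota(t)\asymp t^2$ and $\iota'(t)\asymp t$. The two ends of a path of such edges have a density of the same form, with the parameters multiplied.

#### 3.4.1 The Parametric Terms

Take a fixed matching of $\lfloor d/2\rfloor$ edges, with $t=t_0/2$ or $t=t_0/2+c/\sqrt{nd}$. The samples have Kullback–Leibler divergence $O(c^2)$, and the entropies differ by order $\sqrt{d/n}$. Thus $R_{n,d}(\mathcal P_M)\gtrsim(nd)^{-1/2}$.

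For $\mathcal P$, take a star whose center has density $1\pm cn^{-1/2}\cos2\pi x$. Give each leaf the conditional density $1+t\psi(x)\psi(y)$, with $t>0$ small and fixed. The divergence is again $O(c^2)$. The leaves are uniform, and the entropy of the center does not depend on the sign. The conditional entropy of a leaf is a strictly decreasing function of $\psi(x)^2=1+\cos2\pi x$, so its integral against $\cos2\pi x$ is nonzero. Thus $R_{n,d}(\mathcal P)\gtrsim n^{-1/2}$.

#### 3.4.2 Hiding Small Forests

A *column* is the vector of $n$ observed values of one variable. Let $\ell^0,\ell^1$ be two joint densities for a block of $m\le d$ columns, with every single column uniform. In the rest of this section, $m$ denotes the block size.

Define $\mathbb M_i$ by drawing $\lceil d/(2m)\rceil$ independent blocks from $\ell^i$, adding independent uniform columns up to a total of $d$, and permuting all columns uniformly at random. Let $\bar\ell^{\,i}=\sum_{u<v}(\ell^i_{uv}-1)$, where all the two-column marginals are evaluated at the same two arguments.

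**Lemma 3.8.** *Suppose every marginal satisfies $\|\ell^i_U\|_2\le\Lambda^{|U|}$, and $m\Lambda\le\sqrt d/4$. Then*

$$\|\mathbb M_0-\mathbb M_1\|_1\le\frac Cm\|\bar\ell^{\,0}-\bar\ell^{\,1}\|_2+\frac{Cm^2\Lambda^3}{\sqrt d}.$$

*For $m=2$, the conditions on $\Lambda$ and the last term can be omitted.*

*Proof.* Change the blocks from $\ell^0$ to $\ell^1$ one at a time. There are at most $d/m$ steps. At each step, reveal the other blocks and their positions, which can only increase the distance. There remain $N>d/2$ columns, whose density is the average of $\ell^i$ over all injective placements of one block.

Expand $\ell^i$ in its Hoeffding decomposition under the uniform law. The constant term is $1$, and the first order terms vanish. The second order kernels add up to $\bar\ell^{\,i}$. The component indexed by $U$ has norm at most $\Lambda^{|U|}$.

Averaging a degenerate kernel of order $j$ over placements gives an average of $\binom Nj$ orthogonal functions. So its norm shrinks by at least the factor $\binom Nj^{-1/2}$. For $3\le j\le m$ we have $\binom Nj\ge(d/4)^j/j!$. The $L^2$ distance in one step is therefore at most

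$$\frac Cd\|\bar\ell^{\,0}-\bar\ell^{\,1}\|_2+2\sum_{j=3}^m\Big(\frac{2m\Lambda}{\sqrt d}\Big)^j.$$

This bounds the $L^1$ distance, and summing over the steps proves the lemma. □

Suppose a block is a union of stars made of $t$-edges with $t\le b$. Then we may take $\Lambda=e^{nb^2}$. Indeed, adding the centers to $U$ leaves at most $|U|$ edges, and integrating a leaf out of the squared one-observation density costs a factor of at most $1+2b^2$.

**The term $\sigma$.** Take $m=2$ and $\ell^0=1$. Let $\psi_0$ be smooth and compactly supported in $(0,1)$, with mean zero and unit norm. For each of the $k^2$ grid cells $Q$, let $\psi_Q$ be $\psi_0\otimes\psi_0$ with its argument rescaled to $Q$.

Let $\ell^1$ be the law of a sample from $1+\epsilon\sum_Q\omega_Q\psi_Q$, averaged over independent signs $\omega_Q$, where $\epsilon=ck^{-\beta}$. These densities satisfy Assumption 2.1, have uniform marginals, and have mutual information of order $\epsilon^2\asymp\sigma$. Ingster's calculation [14] gives

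$$\|\ell^1\|_2^2=\mathbb E\Big(1+\frac{\epsilon^2}{k^2}\sum_Q\omega_Q\omega_Q'\Big)^n\le\exp\Big(\frac{n^2\epsilon^4}{2k^2}\Big)\le e^{c^4/2}.$$

For small $c$, Lemma 3.8 yields $R_{n,d}(\mathcal P_M)\gtrsim\sigma$.

**The term $\alpha^2$.** Take $m=6$ and $b^2=c\alpha$. Block 0 is a path of two $b$-edges and three isolated vertices. Block 1 has three disjoint edges, with parameters $b$, $b$ and $b^2$. The blocks have the same list of pair marginals, so $\bar\ell^{\,0}=\bar\ell^{\,1}$. Their entropies differ by $\iota(b^2)\asymp\alpha^2$.

Since $\Lambda\le d^c$, Lemma 3.8 applies for small $c$ and large $d$, and gives $R_{n,d}(\mathcal P_M)\gtrsim\alpha^2$. For bounded $d$ we have $\alpha^2\lesssim\sigma$. This completes the proof of Theorem 2.2. □

**The term $\alpha/\log(e/\alpha)$.** By the bounds already proved, we may assume that $n$ is large and that $\sqrt n\le\log d\le cn$. We hide a matching behind the many faint correlations between the leaves of a few stars. Put

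$$K=\Big\lfloor\frac{c_1\log d}{\log(1/\alpha)}\Big\rfloor,\qquad b^2=\frac{K}{8e^3n},\qquad m=4\lfloor d^{1/8}\rfloor .$$

Then $K\to\infty$ with $n$. Moreover $K\log(2e/b)\le Cc_1\log(e/c_1)\log d$. So for small $c_1$ we have $b\le t_0$, $(2e/b)^K\le d^{1/100}$ and $\Lambda=e^{nb^2}\le d^{1/100}$.

Let $s_l=b^2l/K$ for $0\le l\le K$. Lagrange interpolation gives weights $a_l$ with $\sum_la_ls_l^j=b^j$ for $0\le j\le K$, and

$$\sum_l|a_l|\le\sum_l\frac{(K/b)^K}{l!(K-l)!}\le(2e/b)^K.$$

Put $m/4$ disjoint $b$-edges in block 1. For each $l\ge1$, form a star of $\sqrt{s_l}$-edges with $h_l=\lfloor\sqrt{m|a_l|/2}\rfloor$ leaves. Put it in block 0 if $a_l>0$, and in block 1 otherwise. All other vertices are isolated.

The stars use at most $m^{3/5}$ vertices in total. Star $l$ has $m|a_l|/4+O(h_l+1)$ pairs of leaves, each with parameter $s_l$. Let $E_t=\prod_{i\le n}(1+t\psi(x_i)\psi(y_i))-1$. Then $E_0=0$, and $\|E_t\|_2\le\Lambda$ for $0\le t\le b$. Therefore

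$$\|\bar\ell^{\,1}-\bar\ell^{\,0}\|_2\le\frac m4\Big\|E_b-\sum_la_lE_{s_l}\Big\|_2+Cm^{3/5}\Lambda .$$

For $j>K$ we have $|\sum_la_ls_l^j|\le(2e/b)^Kb^{2j}\le(2eb)^j$. Expanding the products into orthonormal terms gives

$$\Big\|E_b-\sum_la_lE_{s_l}\Big\|_2^2=\sum_{j>K}\binom nj\Big(b^j-\sum_la_ls_l^j\Big)^2\le4\sum_{j>K}\Big(\frac{4e^3nb^2}{j}\Big)^j\le4\cdot2^{-K}.$$

By Lemma 3.8,

$$\|\mathbb M_0-\mathbb M_1\|_1\le C\big(2^{-K/2}+m^{-2/5}\Lambda+m^2\Lambda^3d^{-1/2}\big)\to0.$$

The entropies of the two blocks differ by at least $(m/4-m^{3/5})\iota(b)\ge cmb^2$. Hence $R_{n,d}(\mathcal P)\gtrsim b^2\asymp\alpha/\log(e/\alpha)$. This completes the proof of Theorem 2.1. □

## 4 Application to Forest Density Estimation

A natural way to estimate entropy is to fit a forest density and report its log loss on new data. If the fitted graph is $\widetilde F$, the population log loss is at least $H(p_{\widetilde F})$ [8]. A standard Fano argument shows that this approach has a bias of order $\alpha$ per variable.

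**Theorem 4.1 (Graph selection).** *For all $n$, all $d$ above a constant, and every data-dependent forest $\widetilde F$,*

$$\sup_{p\in\mathcal P_M}\frac1d\,\mathbb E\big[H(p_{\widetilde F})-H(p)\big]\ge c\alpha .$$

*Proof.* Draw a uniform perfect matching on $d'=4\lfloor d/4\rfloor$ of the vertices, and use $t$-edges with $t^2=c'\alpha$. The mutual information between the matching and the data is at most $ndt^2/2$.

A fixed forest contains at least $d'/4$ edges of the matching with probability at most $\pi_0=2^d(d'/2)^{-d'/4}$. By Fano's inequality, $\widetilde F$ does so with probability at most $(ndt^2/2+\log2)/\log(1/\pi_0)$. This is at most $1/2$ for small $c'$ and large $d$. Each missed edge adds $\iota(t)$ to $H(p_{\widetilde F})-H(p)$. □

Suppose $\alpha\to0$. The errors of our estimators are then $o(\alpha)$ on $\mathcal P$ when $\log d\gg\sqrt n$, and on $\mathcal P_M$ when $\log d\gg n^{1/(2\beta+1)}$. In these ranges, the optimal log loss can be estimated more accurately than any fitted forest can attain it.

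Theorems 2.1 and 2.2 also give the sample size needed for the unnormalized entropy.

**Corollary 4.1 (Sample size).** *Fix $\epsilon>0$ and let $d\to\infty$. The number of observations needed to estimate $H(p)$ with expected error $\epsilon$ has order $d^2$ on $\mathcal P$, and order $d^{1+1/(2\beta)}$ on $\mathcal P_M$.*

For a Markov chain in unknown order with $\beta=2$, this is $d^{5/4}$. The union bound asks for $d^2\log d$ observations, and the density estimation bound of [18] asks for $d^{3/2}$.

## 5 Discussions and Conclusions

Uniform accuracy over all pairs is much more than is needed to measure the information in a forest. Lemma 3.8 identifies the actual obstruction: when small forests with weak edges are placed at random, the data reveal little beyond their list of pair marginals. Under moderate growth, the worst ambiguity is between a path of length two and three disjoint edges, which costs $\alpha^2$. In general, the leaves of a few stars can imitate a whole matching, which costs $\alpha/\log(e/\alpha)$.

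The upper bounds require a correctly specified forest, densities bounded away from zero, and known smoothness $\beta\ge1$. We have not determined the rates without these conditions, and we have made no attempt to obtain practical constants.
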